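# The Worst-Case Comfort Band for Causal Control of Networked Air Conditioners Is Doubly Exponential under Linear Network Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how much wider the comfort bands of $n$ inverter air conditioners (IACs) must be for a causal controller to meet all voltage and tracking constraints whenever a clairvoyant can meet them with the original bands. The constraints of each slot consist of $m$ fixed linear rows with arbitrary time-varying bounds. For $n\ge4$ and $m\ge4n+6$, the worst-case widening factor is $2^{\Theta(m2^n)}$. The upper bound is achieved by a memoryless centralized policy and does not depend on impedances, thermal parameters, or the horizon. The lower bound applies to every causal policy on a linearized feeder with a single hub. It uses rooms with very different thermal capacities and very weak heat leakage. Even with identical lines and no photovoltaic (PV) units, the factor can reach $2^{2^{n-3}-6}$. We also give a feeder with identical rooms and exponentially weak leakage whose factor is at least $2^{n-5}/n^2$.**

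***Index Terms*—Active distribution networks, inverter air conditioners, lower bounds, online optimization, time-coupling constraints.**

## I. INTRODUCTION

Air conditioners can supply voltage support and substation power tracking because rooms store cooling. The stored amount is limited by comfort, and the operator must allocate it among rooms before future loads are known. Feasibility of the full-horizon problem therefore need not carry over to real-time operation.

Fan *et al.* [1] address this setting with the Lyapunov optimization-based online distributed (LOOD) algorithm, which combines virtual queues [2] with dual ascent. Their Lemma 3 keeps temperatures in their bands, provided that the incentives stay in a known range. The voltage and tracking constraints are met only approximately. The natural strengthening is to meet the network constraints exactly whenever the full-horizon problem is feasible, at the cost of a modestly wider band. We ask how modest the widening can be.

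Several works study the cost of acting without foresight. Li *et al.* [3] introduce the price of causality for resource procurement. Yang *et al.* [4] show by two-scenario examples that a causal controller on a feeder can fail earlier than a clairvoyant, but do not determine the extra storage that would prevent this. Ref. [5] gives optimal regret bounds for storage control, which concern cost rather than feasibility.

The closest mathematical results come from queueing and pursuit games. Rote [6] shows that a pursuer who sees its target imprecisely can stay within a constant distance under a polyhedral speed constraint, although not in general. He applies this to the buffer problem of Chrobak *et al.* [7]. The constant depends on the polytope. Andrews and Zhang [8] show that infinite rate sets can make every online scheduler unstable. For finite rate sets, Ref. [9] exhibits exponential queues for the particular policy Max-Weight. To our knowledge, neither a bound uniform over all real constraint coefficients nor a doubly exponential lower bound for all policies has been published.

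This paper supplies both for the thermal and network model of [1], with polyhedral inverter limits. The contributions are as follows.

(1) We construct a causal policy with widening factor at most $2^{5(m+1)2^{n-1}}$, for all values of the physical parameters.

(2) We prove a lower bound that matches this exponent up to a constant factor when $n\ge4$ and $m\ge4n+6$. A binding voltage limit sets an exchange rate between rooms. Rooms with small thermal capacity combine these rates into doubly exponentially many others, and each rate needs its own stretch of comfort band.

(3) For a feeder with identical rooms and weak leakage, we prove an exponential lower bound. It shows that the dependence of the quadratic drift bound on leakage is optimal up to logarithms.

Several ideas are borrowed. Zonotopes serve as invariant sets in Bárány's balancing games [10]. Our induction on dimension follows the projection step of cylindrical decomposition [11]. The reuse of rooms follows Savitch's recursion [12], as used for quantifier elimination in [13]. Matching inventory levels to prices is familiar from one-way trading [14].

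Section II states the model, Section III gives the policy, and Section IV proves the bounds. Section V treats identical rooms, and Section VI concludes. Proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean norm and $e_a$ is a coordinate vector. Sums of sets are Minkowski sums. Logarithms have base 2.

*Definitions:*

1) A vector $v$ *separates* $c$ and $c'$ if $\langle c,v\rangle\langle c',v\rangle<0$.

2) A *zonotope* is a finite sum of segments $[-v,v]$. Its *radius* is the largest norm of its points.

3) A polytope is *$\mathcal V$-edged* if each of its edges is parallel to a vector in $\mathcal V$. Sums of $\mathcal V$-edged polytopes are $\mathcal V$-edged.

## II. SYSTEM MODELS

### A. Node Models

Room $a\in\{1,\dots,n\}$ has thermal resistance $W_a$, thermal capacity $C_a$, and an IAC with power $s_a^t$ and cooling rate $\kappa_as_a^t+f_a$. As in [1, Eq. (8)],

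$$T_a^{t+1}=\eta_aT_a^t+(1-\eta_a)\big[T_{\rm amb}^t-W_a(\kappa_as_a^t+f_a)\big],$$

where $\eta_a=e^{-\Delta t/(W_aC_a)}$. Comfort requires $|T_a^t-T_a^{\rm set}|\le\Delta T_a$. Define

$$x_a^t=\frac{T_a^{\rm set}-T_a^t}{\kappa_aW_a(1-\eta_a)},\qquad B_a=\frac{\Delta T_a}{\kappa_aW_a(1-\eta_a)},\qquad w_a^t=\frac{T_{\rm amb}^t-T_a^{\rm set}}{\kappa_aW_a}-\frac{f_a}{\kappa_a}.$$

With $D=\operatorname{diag}(\eta_a)$, the stored cooling obeys

$$x^{t+1}=Dx^t+u^t,\qquad u^t=s^t-w^t,\tag{1}$$

and comfort means $x^t\in\mathcal B=\prod_a[-B_a,B_a]$. We take $x^0=0$. The case $D=I$ is called *lossless* and serves as a proof device.

### B. Network Model

Voltages and the substation power $p_0^t$ are affine in the nodal powers. Each voltage must lie in $[v^L,v^H]$. When the tracking service is switched on, $|p_0^t-p_{0,\rm set}^t|\le\varepsilon p_{0,\rm set}^t$ is also required, for a fixed $\varepsilon\in[0,1)$. Let $z^t$ collect the IAC and PV setpoints.

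*Assumption 1:* The device, voltage, and tracking constraints of slot $t$ define a bounded set $\mathcal Z^t=\{z:\underline b^t\le Az\le\overline b^t\}$. The matrix $A$ is fixed and has $m$ rows, including one for each IAC. The bounds may vary arbitrarily and may be infinite.

Thus the circular inverter limit of [1] must be replaced by a polygon, unless reactive power plays no role. It plays none in our lower bounds.

### C. Problem Formulation

The *input* of slot $t$ consists of $w^t$ and $\mathcal Z^t$. A schedule is *admissible* if $z^t\in\mathcal Z^t$ for all $t$. A finite input sequence is *feasible* if some admissible schedule keeps $x^t\in\mathcal B$.

A *causal policy* chooses $z^t$ from the inputs up to and including slot $t$. It *attains factor* $\rho$ if, on every feasible sequence, it is admissible and keeps $x^t\in\rho\mathcal B$. The *band factor* of a system is the infimum of the attainable factors. Let $\rho^*(n,m)$ be the supremum of the band factor over systems with $n$ IACs and at most $m$ rows.

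## III. ZONOTOPE ALGORITHM

### A. Separating Zonotope

Divide coordinate $a$ by $B_a$, so that $\mathcal B=[-1,1]^n$. Let $K^t$ be the set of values of $u^t$ allowed by $\mathcal Z^t$.

Each edge of $\mathcal Z^t$ is parallel to the kernel of a set of rows of $A$. Each edge of $K^t$ is parallel to the image of an edge of $\mathcal Z^t$. Hence a single set $\mathcal V$ of at most $M=2^{m+1}$ vectors makes $\mathcal B$ and every $K^t$ $\mathcal V$-edged.

**Lemma 1:** Let $\mathcal V$ contain at most $M$ nonzero vectors of a $d$-dimensional Euclidean space, where $M\ge\max\{d,2\}$. There is a zonotope $Z$ of radius at most $2M^{5(2^{d-1}-1)}-1$ with the following property. If some $v\in\mathcal V$ separates $c$ and $c'$, then any maximizers of $\langle c,\cdot\rangle$ and $\langle c',\cdot\rangle$ over $Z$ are at distance at least 2.

*Proof:* See Appendix A.

The radius does not depend on the angles between the vectors. Take $d=n$ and define

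$$Z_1=2\sqrt n\,Z,\qquad\Lambda=4\sqrt n\,M^{5\cdot2^{n-1}-5},\qquad Z_2=Z_1+\Lambda\mathcal B.$$

Note that $Z_1\subseteq\Lambda\mathcal B$.

### B. Online Algorithm

**Lemma 2:** Let $K$ be a $\mathcal V$-edged polytope and let $\mathcal Y\subseteq Z_1+K$ be a nonempty polytope of diameter at most $2\sqrt n$. Then $\mathcal Y\subseteq Z_1+u$ for some $u\in K$.

*Proof:* See Appendix B.

> **Zonotope Algorithm**
>
> **for** $t=0,1,2,\dots$
>
> [P1] Observe $x^t$ and $K^t$.
>
> [P2] Form $\mathcal Y^t=(\mathcal B-Dx^t)\cap(Z_2+K^t)$.
>
> [P3] Choose $u^t\in K^t$ such that $\mathcal Y^t\subseteq Z_2+u^t$.
>
> [P4] Apply setpoints in $\mathcal Z^t$ that produce $u^t$.
>
> **end for**

Step [P3] is possible by Lemma 2, applied with $K=K^t+\Lambda\mathcal B$. The policy is centralized, and we do not claim that it is computationally efficient.

## IV. PERFORMANCE ANALYSIS

### A. Upper Bound

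**Theorem 1:** Under Assumption 1, for all $\eta_a\in[0,1]$ and $B_a>0$, the zonotope algorithm attains the factor $2^{5(m+1)2^{n-1}}$.

*Proof:* See Appendix C.

### B. Lower Bound

The feeder $\mathcal F(n,Q)$ is purely resistive and uses the linearized branch-flow equations [15] without line losses. A line of resistance $r$ joins the substation to a hub. The hub feeds $n$ houses through lines of resistance $r$, and each house has an IAC with $s_a\in[0,1]$. It also feeds $Q\ge0$ curtailable PV units through lines of resistances $r/g_1,\dots,r/g_Q$.

The substation voltage is $v^H$, and $v^H-v^L=r(n+1)^2$. The feeder has $2n+2Q+2$ constraint rows. Let $\mathcal G$ be the set of subset sums of the $g_l$, including 0.

All rooms share $W$, $\kappa$, $T^{\rm set}$, and $\Delta T$, and have $f_a=0$. The ambient temperature is constant at $T^{\rm set}+\kappa W/2$, so $w_a^t=1/2$. Any desired bands $B_a$ are obtained by setting

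$$\Delta T=\gamma\kappa W,\qquad\eta_a=1-\gamma/B_a,\qquad0<\gamma<\min_aB_a.\tag{2}$$

The rooms then differ only in $C_a$. Write $\sigma=\sum_as_a$.

**Lemma 3:** For all $G\in\mathcal G$ and $b\in[0,n+1]^n$, some input with nonnegative inelastic loads makes the set of admissible IAC powers equal to

$$\{s\in[0,1]^n:\ s_a+\sigma/(1+G)\le b_a\text{ for all }a\}.\tag{3}$$

For every $\bar s\in[0,1]^n$, some such input, called a *forced slot*, admits only $\bar s$.

**Lemma 4:** Fix a room $j$, a set $S$ of other rooms, and $G\in\mathcal G$. Put

$$\tau=(1+G+|S|)e_j-\sum_{a\in S}e_a.$$

Suppose that $\langle c,\tau\rangle=0$ and $c_a\ge c_j$ for all $a\in S$. Then there is a two-slot input, called an *offer*, with these properties in the lossless system:

- Every admissible change of state $\Delta$ satisfies $\langle c,\Delta\rangle\le0$.
- Every multiple $\Delta$ of $\tau$ with $\|\Delta\|_\infty\le1/2$ is achievable. After the first slot, the change is $\Delta_a$ for $a\in S\cup\{j\}$ and $\pm1/2$ for the other rooms.

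*Proof of Lemmas 3 and 4:* See Appendix D.

We say that $\rho_0$ *fails within $H$ slots* if, for every causal policy, there is a feasible sequence of at most $H$ slots on which the policy is inadmissible or leaves $\rho_0\mathcal B$.

**Lemma 5:** Consider the lossless system on $\mathcal F(n,Q)$. Let $\chi$ and $h$ be linear functionals, and let $\beta,\delta,\rho_0>0$. Let $\mathcal P\subset[0,\hat p]$ consist of $J$ prices that are pairwise at least $\delta$ apart. Denote the maxima of $|\chi|$ and $|h|$ on $\rho_0\mathcal B$ by $\hat\chi$ and $\hat h$, and assume $\hat h\le J\beta/4$.

Suppose that each $p\in\mathcal P$ has a finite input sequence, called its *episode*, and a vector $\xi_p$ such that:

(a) $h(\xi_p)=\beta$ and $\chi(\xi_p)+ph(\xi_p)=0$;

(b) for each sign, an admissible schedule goes from 0 to $\pm\xi_p$ within $\mathcal B$;

(c) every admissible schedule that stays in $\rho_0\mathcal B$ during the episode changes the state by some $\Delta$ with $\chi(\Delta)+ph(\Delta)\le\delta\beta/4$.

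Then $\rho_0$ fails within $1+4(\hat\chi+\hat p\hat h)/(\delta\beta)$ rounds. Each round is an episode followed by $\lceil2\|\xi_p\|_\infty\rceil$ forced slots.

**Lemma 6:** Suppose that $\rho_0$ fails within $H$ slots in the lossless system with bands $B_a$. If all $\eta_a\ge1-1/H$, then $\rho_0/4$ fails within $H$ slots in the system with the same feeder and bands $2B_a$.

*Proof of Lemmas 5 and 6:* See Appendix E.

It remains to generate many prices. A *chain* is a sequence $p_0=1,p_1,\dots,p_L$ in which each step takes one of the following forms, with its own $G\in\mathcal G$:

$$\text{(M)}\quad p_i=(2+G)\,p_{i-1},\qquad\qquad\text{(A)}\quad p_i=\frac{1+p_{i-1}}{3+G}.$$

Step (A) is allowed only if $i\ge2$ and $p_i\le\min\{1,p_{i-1}\}$.

**Lemma 7:** Let $n\ge4$. Suppose that the chains of length $L=2^{n-2}$ have at least $J\ge2$ distinct final values. Then, for suitable bands, $J/8$ fails within finitely many slots in the lossless system on $\mathcal F(n,Q)$.

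*Proof:* See Appendix F.

**Theorem 2:** For all $n\ge4$ and $Q\ge0$, there are PV line resistances and rooms of the form (2) for which the band factor $\rho$ on $\mathcal F(n,Q)$ satisfies

$$\log\rho\ge\max\{1,Q-1\}\,(2^{n-3}-1)-5.$$

For $Q=0$, all lines are identical and upper voltage limits never bind at the hub or the houses. Eight houses then already give $\rho\ge2^{26}$.

**Theorem 3 (Main result):** Under Assumption 1, for $n\ge4$ and $m\ge4n+6$,

$$\frac{m2^n}{80}-5\ \le\ \log\rho^*(n,m)\ \le\ 3m2^n.$$

*Proof of Theorems 2 and 3:* See Appendix G.

*Remark 1:* Theorem 2 does not contradict Lemma 3 of [1], because LOOD may violate the network constraints. It shows that no choice of virtual queues, weights, or incentives removes those violations at a moderate cost in comfort. The examples need enormous ratios of thermal capacities and a tiny $\gamma$. They exclude uniform guarantees and do not describe typical feeders.

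*Remark 2:* Only finitely many input sequences are used, so a randomized policy fails on one of them with positive probability. A forecast window of any fixed length does not invalidate Theorem 2 either. Insert that many forced slots with $s_a=1/2$ before each choice made by the adversary in Lemma 5, and decrease $\gamma$ to match the longer horizon.

## V. CASE STUDY

This section shows analytically that the obstruction persists without heterogeneous rooms.

### A. Setup

Take $\mathcal F(n,0)$ with $n\ge2$ identical rooms, $B_a=1$, and $\eta_a=1-\gamma$. The half-width of the comfort band then equals the cooling delivered by one slot at full power.

### B. Benchmark

The *drift rule* chooses the admissible $s^t$ that minimizes $\langle x^t,s^t\rangle$. This is the queue term of quadratic Lyapunov optimization, with the network constraints imposed exactly.

### C. Results

**Theorem 4:** In this system, the drift rule attains the factor $1+\sqrt{3n/\gamma}$. If $\gamma\le2^{-2n-1}$, no causal policy attains a factor below $2^{n-5}/n^2$.

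*Proof:* See Appendix H.

Given $\gamma\le2^{-5}$, let $n$ be the largest integer with $\gamma\le2^{-2n-1}$. Then $n\le\frac12\log(1/\gamma)$, and the band factor satisfies

$$\frac{1}{91\,n^2\sqrt\gamma}\le\rho\le1+\sqrt{\frac{3n}{\gamma}}.$$

Thus logarithmically many houses make the drift rule optimal up to logarithmic factors. No causal policy improves the exponent $1/2$.

## VI. CONCLUSION

Under polyhedral constraints in each slot, a finite widening of the comfort bands always replaces foresight, and the widening can be bounded from the numbers of IACs and constraints alone. Its worst-case size is $2^{\Theta(m2^n)}$ for $n\ge4$ and $m\ge4n+6$. A moderate guarantee that combines comfort with exact network feasibility therefore needs further assumptions, such as substantial leakage.

We have not treated operating costs, nonlinear power flow, or circular inverter limits on feeders with reactance. The exact order for a bounded ratio of thermal capacities also remains open.

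## REFERENCE

[1] S. Fan, G. He, X. Zhou, and M. Cui, "Online optimization for networked distributed energy resources with time-coupling constraints," preprint, version dated Oct. 2023.

[2] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[3] S. Li, A. Shetty, K. Poolla, and P. Varaiya, "Optimal resource procurement and the price of causality," arXiv:1906.02907.

[4] K. Yang *et al.*, "Outage-tolerance time under DER communication loss," arXiv:2612.10661.

[5] K. Asgari and M. J. Neely, "Optimal regret for online storage control via cumulative policies," arXiv:2609.21262.

[6] G. Rote, "Pursuit-evasion with imprecise target location," in *Proc. SODA*, 2003.

[7] M. Chrobak, J. Csirik, C. Imreh, J. Noga, J. Sgall, and G. J. Woeginger, "The buffer minimization problem for multiprocessor scheduling with conflicts," in *Proc. ICALP*, 2001, pp. 862–874.

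[8] M. Andrews and L. Zhang, "Scheduling over a time-varying user-dependent channel with applications to high-speed wireless data," *J. ACM*, vol. 52, 2005.

[9] S. Lim, K. Jung, and M. Andrews, "Stability of the Max-Weight protocol in adversarial wireless networks," arXiv:1201.3066.

[10] I. Bárány, "On a class of balancing games," *J. Combin. Theory Ser. A*, vol. 26, 1979.

[11] G. E. Collins, "Quantifier elimination for real closed fields by cylindrical algebraic decomposition," *Lecture Notes in Comput. Sci.*, vol. 33, 1975.

[12] W. J. Savitch, "Relationships between nondeterministic and deterministic tape complexities," *J. Comput. Syst. Sci.*, vol. 4, 1970.

[13] J. H. Davenport and J. Heintz, "Real quantifier elimination is doubly exponential," *J. Symbolic Comput.*, vol. 5, 1988.

[14] R. El-Yaniv, A. Fiat, R. M. Karp, and G. Turpin, "Optimal search and one-way trading online algorithms," *Algorithmica*, vol. 30, 2001.

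[15] M. E. Baran and F. F. Wu, "Network reconfiguration in distribution systems for loss reduction and load balancing," *IEEE Trans. Power Deliv.*, vol. 4, 1989.

## APPENDIX A: PROOF OF LEMMA 1

We use induction on $d$. If $\mathcal V$ is empty, take $Z=\{0\}$. If $d=1$, take $Z=[-1,1]$.

For $d\ge2$, draw $g$ uniformly from $[-1,1]^d$. Conditioning on all coordinates except one where $|v_i|$ is largest gives

$$\Pr\{|\langle g,v\rangle|<\|v\|_\infty/(2M)\}\le1/(2M).$$

By a union bound and normalization, some unit vector $e$ satisfies $|\langle e,v\rangle|\ge\|v\|/(2Md)$ for all $v\in\mathcal V$. Rescale each $v$, possibly by a negative number, so that $\langle e,v\rangle=1$. Then $Y=\sum_v[-v,v]$ has radius at most $y=2M^3$.

The nonzero differences $v-v'$ form a set of at most $M^2$ vectors in $e^\perp$. Let $Z'\subset e^\perp$ be the zonotope that the induction provides for this set, and put

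$$Z=Y+(y+1)Z'.$$

Suppose that $\langle c,v\rangle>0>\langle c',v\rangle$. A maximizer of $c$ over $Z$ has the form

$$z=\sum_{\nu\in\mathcal V}\theta_\nu\nu+(y+1)\zeta,$$

where $\theta_\nu$ maximizes $\theta\langle c,\nu\rangle$ over $[-1,1]$ and $\zeta$ maximizes $c$ over $Z'$. Decompose a maximizer $z'$ of $c'$ in the same way. Then $\theta_v=1$ and $\theta'_v=-1$.

If $\theta_\nu\ge\theta'_\nu$ for every $\nu$, then $\langle e,z-z'\rangle\ge2$.

Otherwise $\theta_\nu<\theta'_\nu$ for some $\nu$, which forces $\langle c,\nu\rangle\le0\le\langle c',\nu\rangle$. Hence $v-\nu$ separates the projections of $c$ and $c'$ onto $e^\perp$. By induction $\|\zeta-\zeta'\|\ge2$, so $\|z-z'\|\ge2(y+1)-2y=2$.

Finally, $y+1\le M^5$. The radii $\varrho$ of $Z$ and $\varrho'$ of $Z'$ therefore satisfy

$$\varrho+1\le(y+1)(\varrho'+1)\le M^5\cdot2M^{10(2^{d-2}-1)}=2M^{5(2^{d-1}-1)}.\qquad\blacksquare$$

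## APPENDIX B: PROOF OF LEMMA 2

Choose $u\in K$ to minimize the maximum of $\frac12\operatorname{dist}(y-u,Z_1)^2$ over the vertices $y$ of $\mathcal Y$. If the minimum is zero, convexity gives the claim. Suppose that it is positive.

For a vertex $y_i$ attaining the maximum, let $z_i$ be the projection of $y_i-u$ onto $Z_1$, and put $c_i=y_i-u-z_i\ne0$. The corresponding function of $u$ is convex and differentiable, with gradient $-c_i$. By the optimality condition for a finite maximum, there are such vertices and weights $\lambda_i>0$ for which $u$ maximizes $c=\sum_i\lambda_ic_i$ over $K$.

Each $z_i$ maximizes $c_i$ over $Z_1$. Projection is nonexpansive, so $\|z_i-z_j\|\le2\sqrt n$. By Lemma 1, separated vectors have maximizers at least $4\sqrt n$ apart in $Z_1$. Hence no vector of $\mathcal V$ separates two of the $c_i$.

Let $\bar u$ be a vertex of $K$ that maximizes $c$, and let $v$ point along an edge leaving $\bar u$. If $\langle c_i,v\rangle>0$ for some $i$, then $\langle c_j,v\rangle\ge0$ for all $j$. This gives $\langle c,v\rangle>0$, which is impossible. So $\bar u$ maximizes every $c_i$ over $K$. Since $\sum_i\lambda_i\langle c_i,\bar u-u\rangle=0$ has nonnegative terms, $u$ also maximizes every $c_i$.

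Consequently,

$$\max_{y\in Z_1+K}\langle c_1,y\rangle=\langle c_1,z_1+u\rangle=\langle c_1,y_1\rangle-\|c_1\|^2.$$

This contradicts $y_1\in Z_1+K$. $\blacksquare$

## APPENDIX C: PROOF OF THEOREM 1

We first show that $DZ_2\subseteq Z_2$. For $z\in Z_1$ and $q\in\Lambda\mathcal B$,

$$D(z+q)=z+[Dq-(I-D)z].$$

Each coordinate of the bracket is a convex combination of $q_a$ and $-z_a$, so the bracket lies in $\Lambda\mathcal B$.

Let $y^t\in\mathcal B$ be a trajectory witnessing feasibility, with controls $u_*^t\in K^t$. We claim that $y^t-x^t\in Z_2$ for all $t$. This holds at $t=0$. If it holds at $t$, then

$$y^{t+1}-Dx^t=D(y^t-x^t)+u_*^t\in Z_2+K^t.$$

The left side also lies in $\mathcal B-Dx^t$, so it belongs to $\mathcal Y^t$. Step [P3] now gives $y^{t+1}-x^{t+1}\in Z_2$.

Since $Z_2\subseteq2\Lambda\mathcal B$, we obtain $\|x^t\|_\infty\le1+2\Lambda\le M^{5\cdot2^{n-1}}$. The last step uses $1+8\sqrt n\le M^5$. $\blacksquare$

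## APPENDIX D: PROOF OF LEMMAS 3 AND 4

*Lemma 3.* Switch tracking off. Choose a set of PV units with $\sum g_l=G$. Give each chosen unit available power $g_l(n+1)^2$, and give the others none. Put the inelastic load $n+1-b_a$ at house $a$. Put a nonnegative load at the hub so that the total inelastic load is $P=(1+G)n(n+1)$.

Measure voltage drops from the substation in units of $r$. They must lie in $[0,(n+1)^2]$. With PV outputs $\pi_l$, the drops are:

- $d=P+\sigma-\sum_l\pi_l$ at the hub;
- $d+n+1-b_a+s_a$ at house $a$;
- $d-\pi_l/g_l$ at PV unit $l$.

The PV voltage limits give $\pi_l\le g_ld$. Therefore

$$d\ge d_*:=n(n+1)+\sigma/(1+G),$$

and the house limits imply (3). Conversely, if (3) holds, set $\pi_l=g_ld_*$ for the chosen units. Then $d=d_*$ and every limit is met.

To force $\bar s$, take $G=0$ and $b_a=\bar s_a+\bar\sigma$, where $\bar\sigma=\sum_a\bar s_a$. Switch tracking on with $(1-\varepsilon)p_{0,\rm set}=P+\bar\sigma$. Then $\bar s$ is admissible. Any admissible $s$ has $\sigma\ge\bar\sigma$, so (3) gives $s\le\bar s$. Together these imply $s=\bar s$. $\blacksquare$

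*Lemma 4.* Put $\omega=1/(1+G)$. Define $s^0_a=1/2$ on $S\cup\{j\}$. For the other rooms, put $s_a^0=1$ if $c_a\ge c_j$ and $s_a^0=0$ otherwise.

The first slot is (3), with $b_a=s_a^0+\omega\sum_is_i^0$ on $S$ and $b_a=n+1$ elsewhere. The second slot forces $\mathbf 1-s^0$. If $s$ is chosen in the first slot, the total change of state is $\Delta=s-s^0$.

The identity $\langle c,\tau\rangle=0$ reads $c_j=\omega\sum_{a\in S}(c_a-c_j)$. Hence

$$\langle c,\Delta\rangle=\sum_{a\in S}(c_a-c_j)\Big(\Delta_a+\omega\sum_i\Delta_i\Big)+\sum_{a\notin S\cup\{j\}}(c_a-c_j)\Delta_a.$$

The terms of the first sum are nonpositive by (3). Those of the second are nonpositive by the choice of $s^0$.

If $\Delta$ is a multiple of $\tau$, then $\Delta_a+\omega\sum_i\Delta_i=0$ on $S$. So $s^0+\Delta$ is admissible whenever $\|\Delta\|_\infty\le1/2$. The change after the first slot is $s^0+\Delta-\frac12\mathbf 1$, as claimed. $\blacksquare$

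## APPENDIX E: PROOF OF LEMMAS 5 AND 6

*Lemma 5.* Divide $[-J\beta/4,J\beta/4]$ into $J$ intervals of length $\beta/2$. Let $U$ be the concave piecewise linear function with $U(0)=0$ whose slopes on these intervals are the prices in decreasing order. Define

$$\Phi(x)=\chi(x)+U(h(x)).$$

Suppose that a policy is admissible and stays in $\rho_0\mathcal B$ throughout the following construction. At the start of a round, let $x$ be its state. Let $p$ be the slope on an interval containing $h(x)$, and present the episode of $p$. Write $\Delta$ for the policy's change of state.

Choose $\epsilon\in\{-1,1\}$ such that $|h(\Delta)-\epsilon\beta|\ge\beta$. Then present $\lceil2\|\xi_p\|_\infty\rceil$ equal forced slots whose total effect is $-\epsilon\xi_p$.

The input remains feasible. By (b), a clairvoyant moves from 0 to $\epsilon\xi_p$, and the forced slots return it to 0 along a segment in $\mathcal B$.

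The policy's change over the round is $\Delta'=\Delta-\epsilon\xi_p$. By (a), (c), and the choice of $\epsilon$,

$$\chi(\Delta')+ph(\Delta')\le\delta\beta/4,\qquad|h(\Delta')|\ge\beta.$$

A length of at least $\beta/2$ of the segment from $h(x)$ to $h(x+\Delta')$ lies outside the chosen interval. The slopes are at most $p-\delta$ to the right of that interval and at least $p+\delta$ to its left. Hence

$$U(h(x+\Delta'))-U(h(x))\le ph(\Delta')-\delta\beta/2.$$

So $\Phi$ decreases by at least $\delta\beta/4$ in each round. It starts at 0 and is at least $-(\hat\chi+\hat p\hat h)$ on $\rho_0\mathcal B$. This bounds the number of rounds that the policy can survive. $\blacksquare$

*Lemma 6.* Let $x$ and $X$ be the leaky and lossless trajectories under the same controls. In each coordinate,

$$x^t=X^t-(1-\eta)\sum_{i<t}\eta^{t-1-i}X^i,\qquad X^t=x^t+(1-\eta)\sum_{i<t}x^i.$$

By the first identity, a sequence feasible for the lossless bands $B_a$ is feasible for the leaky bands $2B_a$. A policy that attains $\rho_0/4$ for $H$ slots in the leaky system keeps $|x_a^t|\le\rho_0B_a/2$ on such sequences. By the second identity, the same decisions keep $|X_a^t|\le\rho_0B_a$ for $t\le H$. This contradicts the hypothesis. $\blacksquare$

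## APPENDIX F: PROOF OF LEMMA 7

Fix one chain for each of $J$ distinct final values. Let $\mathcal P$ be the set of these values and $\delta$ their minimum gap. Put $k=n-2$ and $\rho_0=J/8$.

*1) Assigning rooms.* Bisect $[0,L]$ repeatedly. The resulting intervals of depth $\ell$ have length $2^{k-\ell}$, and those of depth $k$ are the steps $[i-1,i]$.

Assign room $a(0)=1$ to position 0 and room $a(L)=2$ to position $L$. For $0\le\ell<k$, assign room $\ell+3$ to the midpoint of every interval of depth $\ell$. Consecutive positions receive different rooms.

Write step $i$ of a chain as $p_i=\lambda_ip_{i-1}+\mu_i$, where $\mu_i=0$ for (M) and $\mu_i=\lambda_i$ for (A). Define

$$\tau_i=e_{a(i)}-\lambda_ie_{a(i-1)}-\mu_ie_1,\qquad\theta_i=\prod_{l=i+1}^L\lambda_l.$$

Since $\theta_{i+1}\lambda_{i+1}=\theta_i$, the contributions at each interior position cancel. Thus

$$\sum_{i=1}^L\theta_i\tau_i=e_2-p_Le_1.\tag{4}$$

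*2) Offers.* For step $i$, define a price vector $c$ by $c_1=1$ and $c_2=p_L$. Let $c_{\ell+3}$ be the chain value at the midpoint of the depth-$\ell$ interval containing $[i-1,i]$.

Each endpoint of the step is 0, $L$, or one of these midpoints. Therefore $c_{a(i-1)}=p_{i-1}$ and $c_{a(i)}=p_i$. Apply Lemma 4 with this $c$, the step's value of $G$, and the following choices:

- For (M), take $j=a(i-1)$ and $S=\{a(i)\}$. Then $\tau=-\tau_i$.
- For (A), take $j=a(i)$ and $S=\{a(i-1),1\}$. Then $\tau=(3+G)\tau_i$.

The definition of a chain supplies the hypotheses of Lemma 4. Call the result *offer $i$*.

*3) Episodes and bands.* Let $\Gamma\ge1$ bound all $p_i$ and all $\|\theta_i\tau_i\|_\infty$ in the $J$ chains. Choose an integer

$$R\ge\max\{\Gamma,\ 16\Gamma^2\rho_0L/\delta\}.$$

The *block* of a step is its offer. The block of a longer interval consists of the block of its left half followed by the block of its right half, with this pair repeated $R$ times. The episode is the block of $[0,L]$.

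A block of depth $\ell$ contains each of its offers $R^{k-\ell}$ times. The episode is partitioned into $(2R)^\ell$ blocks of depth $\ell$. Set

$$\beta=\frac{R^k}{2\Gamma},\qquad B_1=R^k,\qquad B_2=2\beta,\qquad B_{\ell+3}=R^{k-\ell-1}.$$

We apply Lemma 5 with $\chi(x)=x_1$, $h(x)=x_2$, and $\xi_p=\beta(e_2-pe_1)$ for $p=p_L$. Condition (a) is immediate, and $\hat h=2\beta\rho_0=J\beta/4$.

*4) Condition (b).* At every occurrence of offer $i$, choose the change $\pm\theta_i\tau_i/(2\Gamma)$, using one sign throughout. By (4), the final state is $\pm\xi_p$.

Consider first the states between offers. Rooms 1 and 2 move monotonically, so they stay within $\beta p\le R^k/2$ and $\beta$ of zero, respectively.

Inside a block of depth $\ell$, room $\ell+3$ is assigned only to the midpoint. Hence only the two offers adjacent to that midpoint change it. It moves monotonically by at most $R^{k-\ell-1}/2$ during each left-half block, and it returns to zero during the following right-half block.

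Thus every room stays within half its band between offers. The middle of an offer adds at most $1/2$. All bands are at least 1, so the trajectory stays in $\mathcal B$.

*5) Condition (c).* Take any admissible schedule that stays in $\rho_0\mathcal B$. Sum the inequality $\langle c,\Delta\rangle\le0$ of Lemma 4 over all offers in the episode. Rooms 1 and 2 contribute $\chi(\Delta)+ph(\Delta)$, where $\Delta$ now denotes the change over the whole episode.

The price of room $\ell+3$ is constant on each block of depth $\ell$ and lies in $(0,\Gamma]$. Its net change over that block has magnitude at most $2\rho_0B_{\ell+3}$. Therefore

$$\chi(\Delta)+ph(\Delta)\le\sum_{\ell=0}^{k-1}(2R)^\ell\,2\Gamma\rho_0R^{k-\ell-1}\le2\Gamma\rho_0LR^{k-1}=\frac{4\Gamma^2\rho_0L}{R}\,\beta\le\frac{\delta\beta}{4}.$$

Lemma 5 completes the proof. $\blacksquare$

## APPENDIX G: PROOF OF THEOREMS 2 AND 3

*Theorem 2.* All our chains start with a doubling, which is step (M) with $G=0$, so $p_1=2$. They continue with $L/2-1=2^{n-3}-1$ pairs of steps and end with another doubling.

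Suppose first that $Q\le1$, and use only $G=0$. Step (A) is allowed on $[1/2,2]$ and maps it onto $[1/2,1]$. The pairs (A, A) and (A, M) therefore map $[1/2,2]$ injectively onto the disjoint subintervals $[1/2,2/3]$ and $[1,2]$. Each pair doubles the number of distinct values.

Now let $Q\ge2$. Put $q_0=2^{Q+3}$, $g_l=2^{l+3}$ for $l<Q$, and $g_Q=q_0-3$. Then $3+G$ can equal any of the $2^{Q-1}$ numbers

$$q\in\{q_0,\ q_0+16,\ \dots,\ 2q_0-16\}.$$

Use step (A) with denominator $q$, followed by a doubling. This pair acts as $F_q(p)=2(1+p)/q$. Let $I=[1/(q_0-1),\,6/q_0]$. The pair is allowed on $I\cup\{2\}$ and maps this set into $I$.

The values $F_q(2)$ are distinct. For $q'\ge q+16$ and $p,p'\in I$,

$$F_{q'}(p')\le\frac{2(1+6/q_0)}{q'}<\frac2q\le F_q(p),$$

because $6q/q_0<12$. So the sets $F_q(I)$ are disjoint, and each pair multiplies the number of distinct values by $2^{Q-1}$.

In both cases, $\log J=\max\{1,Q-1\}(2^{n-3}-1)$. By Lemma 7, $J/8$ fails within some finite $H$ in a lossless system. Double its bands and realize them through (2), with $\gamma$ so small that all $\eta_a\ge1-1/H$. Lemma 6 gives $\rho\ge J/32$. $\blacksquare$

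*Theorem 3.* The upper bound follows from Theorem 1, since $5(m+1)\le6m$.

For the lower bound, take $Q=\lfloor m/2\rfloor-n-1$, so that $\mathcal F(n,Q)$ has at most $m$ rows. The hypotheses give $Q-1\ge m/4-1\ge m/5$ and $2^{n-3}-1\ge2^{n-4}$. Now apply Theorem 2. $\blacksquare$

## APPENDIX H: PROOF OF THEOREM 4

*Upper bound.* This is the usual drift computation. Let $y^t\in[-1,1]^n$ witness feasibility, with powers $s_*^t$, and put $d^t=s^t-s_*^t$. Then $\|d^t\|_\infty\le1$, and the drift rule gives $\langle x^t,d^t\rangle\le0$. Hence $\langle x^t-y^t,d^t\rangle\le n$. With $\eta=1-\gamma$,

$$\|x^{t+1}-y^{t+1}\|^2\le\eta^2\|x^t-y^t\|^2+3n.$$

It follows that $\|x^t-y^t\|^2\le3n/(1-\eta^2)\le3n/\gamma$.

*Lower bound.* Consider the lossless system with all bands equal to $1/2$. Put

$$\chi(x)=\sum_{a=2}^n2^{a-2}x_a,\qquad h(x)=\sum_{a=1}^nx_a,\qquad\mathcal P=\{0,1,\dots,2^{n-1}-1\}.$$

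For $p\in\mathcal P$, choose $S\subseteq\{2,\dots,n\}$ with $\sum_{a\in S}2^{a-2}=p$. Let $c$ be the coefficient vector of $\chi+ph$. With $j=1$ and $G=0$, the vector $\tau$ of Lemma 4 satisfies $h(\tau)=1$ and $\chi(\tau)=-p$. Also $c_a\ge c_1$ for all $a$, so Lemma 4 applies.

Take this single offer as the episode, with $\xi_p=\tau/(2n)$. Conditions (a)–(c) of Lemma 5 hold with $\beta=1/(2n)$, $\delta=1$, and $J=2^{n-1}$. For $\rho_0=2^{n-3}/n^2$,

$$\hat h=n\rho_0/2=J\beta/4,\qquad\hat\chi+\hat p\hat h\le2^n\hat h.$$

Thus $\rho_0$ fails within $1+2^{2n-1}$ rounds of three slots each, and hence within $H=2^{2n+1}$ slots. By Lemma 6, the system with $B_a=1$ and $\gamma\le1/H$ has band factor at least $\rho_0/4=2^{n-5}/n^2$. $\blacksquare$
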